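# Double Counting of Data in Autoencoder MCMC for Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoencoders (AE) offer a way to reduce the cost of Markov chain Monte Carlo (MCMC) in Bayesian inverse problems. The DREAMC algorithm of Lan, Li and Shahbaba trains an AE on approximate posterior samples and runs a volume-corrected chain in its latent space. We ask what this chain samples as the reconstruction error tends to zero. We answer this on a Hilbert space, for Gaussian priors with polynomially decaying spectrum, any fixed latent dimension, and decoders with a growing volume budget. The rescaled excess loss is asymptotically at least the Kullback–Leibler divergence between the training law and the volume measure of the decoder, and this bound is sharp. Optimal decoders therefore spread their volume according to the training law. As a result, DREAMC with an optimal AE trained on the posterior converges to the posterior with the *likelihood squared*, and it is consistent only if the AE is trained on the prior. In latent dimension zero we obtain an infinite-dimensional empirical measure theorem for optimal quantizers.

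## 1. Introduction

Bayesian uncertainty quantification (UQ) for inverse problems requires samples from a posterior on a function space [21]. The calibration-emulation-sampling scheme [2] makes this affordable by training a surrogate on the output of an ensemble Kalman method. Lan, Li and Shahbaba [12], building on [19], also train an AE on that output. Their algorithm, DREAMC, runs MCMC on the latent code, multiplies the acceptance ratio by a volume factor, and decodes the result. They attribute its remaining error to the information lost by the AE.

This raises a question. *If the AE is trained optimally and its reconstruction error tends to zero, does DREAMC recover the posterior?* The reconstructions of the training samples certainly converge in law. However, the chain never sees how often each code is used. It weights the decoded surface by volume, so the answer depends on where training places that volume.

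In $\mathbb R^d$ such questions belong to quantization theory. For a source with density $p$, the points of optimal quadratic quantizers have limiting density proportional to $p^{d/(d+2)}$ [22, 1], [6, Theorem 7.5]; see [3] for other losses. Mosconi and Tilli [15] prove the analogue for connected sets of given length. The exponent tends to one as $d$ grows, which has been used to motivate matching codebooks to data [4]. Relative entropy is also known to measure mismatch for entropy-coded quantizers in $\mathbb R^d$ [7]. For surfaces, Kobayashi, Hayase and Kim [9] study optimizers under a Sobolev budget and bound the error from below, and Lee and Raginsky [13] relate decoders to the distortion-rate function. On a Hilbert space, Luschgy and Pagès [14] find the leading term of the Gaussian quantization error.

We know of no result that identifies the limiting distribution in infinite dimensions, even for points. In $\mathbb R^d$ it is read off from the leading term of the error. We show that in function space the leading term does not determine it: the distribution enters only through a lower-order correction. Our contributions are the following.

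1. We identify this correction as a Kullback–Leibler (KL) divergence, with its exact constant, in every latent dimension.
2. We deduce that the volume measures of optimal decoders, and the empirical measures of optimal functional quantizers, converge to the training law.
3. We find the limit of DREAMC and the only training law that makes it consistent.

Section 2 describes the training problem and the sampler. Section 3 states the results, Section 4 gives two illustrations, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2. Bayesian UQ in a Latent Space: Training and Sampling

Let $\mathbb X$ be a separable Hilbert space with prior $\mu_0=\mathcal N(0,\mathcal C)$, where $\mathcal Ce_j=\lambda_je_j$ for an orthonormal basis $(e_j)$ and $\lambda_1\ge\lambda_2\ge\cdots$. For finite-dimensional data $y$ with noise covariance $\Gamma$, the potential and posterior are
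$$\Phi(u)=\tfrac12\|y-\mathcal G(u)\|_\Gamma^2,\qquad \mu(du)=Z^{-1}e^{-\Phi(u)}\mu_0(du).$$
We take $\mathcal G$ to be Lipschitz. It may be a bounded linear map, or a network emulator with Lipschitz activations acting on finitely many coordinates.

The AE is trained on a probability measure $\nu$. We assume throughout:

- **(H1)** $\lambda_j\asymp j^{-b}$ for some $b>1$.
- **(H2)** $\nu=f\mu_0$ with $f$ bounded and Lipschitz.

The two priors used for the PDE examples in [12] have $b=3/2$ and $b=2$. Both $\mu_0$ and $\mu$ satisfy (H2), and $\nu=\mu$ represents perfect calibration.

We write $\|s\|_{BL}=\max\{\sup|s|,\operatorname{Lip}(s)\}$. The metric $d_{BL}(\rho,\nu)=\sup_{\|s\|_{BL}\le1}\int s\,d(\rho-\nu)$ metrizes weak convergence.

### 2.1. Training – Autoencoders with a Volume Budget

Fix a latent dimension $k\ge1$. A decoder is a nonconstant Lipschitz map $\psi:[0,1]^k\to\mathbb X$. Its image is $M_\psi$ and its Jacobian is $J_\psi=\det(d\psi^{\mathsf T}d\psi)^{1/2}$. The best encoder $\phi$ returns the code of a nearest point of $M_\psi$, so the reconstruction loss is
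$$\mathcal E(\psi)=\int\|u-\psi(\phi(u))\|^2\,\nu(du)=\int\operatorname{dist}(u,M_\psi)^2\,\nu(du).$$

Without a constraint, the infimum of the loss is zero. For $k\ge2$ a bound on volume alone does not change this, because thin surfaces have almost no volume [9]. We therefore put a floor under the Jacobian. Fix any $\kappa\in(0,1]$ and set
$$w_\psi=\max\{J_\psi,\ \kappa\operatorname{Lip}(\psi)^k\},\qquad \mathcal D(A)=\Big\{\psi:\int w_\psi\,dz\le A\Big\},\qquad \mathcal E^*(A)=\inf_{\mathcal D(A)}\mathcal E .$$
The *volume measure* $\rho_\psi$ is the push-forward $\psi_\#(w_\psi\,dz)$, normalized to have mass one. Three cases are of interest.

- **(V)** We call $\psi$ *regular* if it is a $C^1$ embedding with $w_\psi=J_\psi$. Then $A$ bounds the volume of $M_\psi$, and $\rho_\psi$ is its normalized surface measure.
- **(L)** If $\kappa=1$, then $\mathcal D(A)$ consists of all decoders with $\operatorname{Lip}(\psi)\le A^{1/k}$, and $\rho_\psi$ is the law of a decoded uniform code.
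- **(Q)** We also allow $k=0$. A decoder in $\mathcal D(A)$ is then a list of at most $A$ points, each of weight one, and $\rho_\psi$ is its empirical measure.

Restricting to regular decoders does not change the optimal loss.

**Lemma 2.1.** *Let $k\ge1$ and $\psi\in\mathcal D(A)$. There are regular $\psi_n\in\mathcal D(A)$ with $\mathcal E(\psi_n)\to\mathcal E(\psi)$ and $\rho_{\psi_n}\to\rho_\psi$ weakly.*

*Proof.* See Appendix B. ∎

### 2.2. Sampling – Latent MCMC with Volume Correction

DREAMC gives the code a standard Gaussian prior. We pass each coordinate through the normal distribution function, so that the input $z$ of the decoder has a uniform prior on the cube. Remark 3 treats other conventions.

For a move from $z$ to $z'$, the Metropolis ratio for the potential $\Phi\circ\psi$ is multiplied by the volume factor of [12, Section 3.3]:
$$\frac{V'}{V}=J_\psi(z')\,\det\big(d\phi\,d\phi^{\mathsf T}\big)^{1/2}\big|_{u=\psi(z)} .$$

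Let $\psi$ be regular, let $z$ be an interior point, and put $\tilde z=\phi(\psi(z)+v)$. Then $\|\psi(\tilde z)-\psi(z)\|\le2\|v\|$, so $\tilde z-z=O(\|v\|)$. The first-order condition for a nearest point gives $d\phi=(d\psi^{\mathsf T}d\psi)^{-1}d\psi^{\mathsf T}$ at $\psi(z)$. Hence $V'/V=J_\psi(z')/J_\psi(z)$, and the chain is reversible for the density $e^{-\Phi\circ\psi}J_\psi$. Its decoded invariant law is
$$\pi_\psi(du)\propto e^{-\Phi(u)}\rho_\psi(du).\tag{2.1}$$

If the volume factor is dropped, as suggested in [19], the decoded invariant law is again (2.1), now in case (L). The results below thus cover the corrected chain in case (V) and the uncorrected chain in case (L).

## 3. The Limit of Accurate Reconstruction

### 3.1. Training – Reconstruction Loss as Relative Entropy

Let $\theta=\theta(A)$ be Kolmogorov's water level at rate $\log A$ (see [14]), and define the rescaled excess loss $\Delta$:
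$$\frac12\sum_j\log_+\frac{\lambda_j}{\theta}=\log A,\qquad \Delta(\psi)=\frac{\mathcal E(\psi)-\mathcal E^*(A)}{2\theta}.$$
By (H1), $\theta\asymp(\log A)^{-b}$. We call a family $\psi_A\in\mathcal D(A)$ *optimal* if $\Delta(\psi_A)\to0$ as $A\to\infty$. This includes exact minimizers.

**Theorem 3.1.** *Assume (H1) and (H2), and fix $k\ge0$ and $\kappa\in(0,1]$. Then $\mathcal E^*(A)\asymp\theta\log A\to0$, and there is $\delta=\delta(b,k)>0$ such that the following hold.*

*(i) For each $S$ there is $C$ such that, for all large $A$, all $\psi\in\mathcal D(A)$ and all $\|s\|_{BL}\le S$,*
$$\Delta(\psi)\ \ge\ \int s\,d\nu-\log\int e^s\,d\rho_\psi-C(\log A)^{-\delta}.\tag{3.1}$$
*In particular,*
$$d_{BL}(\rho_\psi,\nu)^2\le2\Delta(\psi)+C(\log A)^{-\delta},\tag{3.2}$$
*so $\rho_{\psi_A}\to\nu$ weakly for every optimal family.*

*(ii) If $\psi_A\in\mathcal D(A)$ and $\rho_{\psi_A}\to\rho$ weakly, then $\liminf\Delta(\psi_A)\ge\mathrm{KL}(\nu\|\rho)$.*

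*(iii) If $\rho=e^s\nu$ is a probability measure with $\|s\|_{BL}<\infty$, then there are $\psi_A\in\mathcal D(A)$ with $\rho_{\psi_A}\to\rho$ weakly and $\Delta(\psi_A)\to\mathrm{KL}(\nu\|\rho)$.*

*Proof.* See Appendix A. ∎

The idea of the proof is to contract the decoded surface by the factor $e^{-s(u)/m}$ in its first $m$ coordinates near each point $u$, and to fill the gaps with copies. This multiplies the local volume by $e^{s(u)}$. Wherever a decoder is competitive, its squared residual in those coordinates is close to $m\theta$. The contraction therefore saves $2\theta s(u)$, whatever the fine structure of the decoder.

**Remark 1.** The decoders in (iii) satisfy $\mathcal E(\psi_A)/\mathcal E^*(A)=1+O(1/\log A)$. Thus first-order optimality does not determine the limit, in contrast with quantization in $\mathbb R^d$. The tolerance $o(\theta)$ in our definition of optimality cannot be relaxed to $O(\theta)$.

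### 3.2. Sampling – The Limit of DREAMC

**Theorem 3.2.** *Assume (H1) and (H2), and let $\pi^\nu\propto e^{-\Phi}\nu$.*

*(i) For large $A$ and all $\psi\in\mathcal D(A)$,*
$$d_{BL}(\pi_\psi,\pi^\nu)^2\le C\big(\Delta(\psi)+(\log A)^{-\delta}\big).$$
*Along an optimal family, $\pi_{\psi_A}\to\mu$ if and only if $\nu=\mu_0$.*

*(ii) If $\nu=\mu$, then along every optimal family*
$$\pi_{\psi_A}\ \longrightarrow\ \mu^{(2)}(du)\propto e^{-2\Phi(u)}\mu_0(du).$$

*(iii) If $\nu=\mu$, then every family $\psi_A\in\mathcal D(A)$ with $\pi_{\psi_A}\to\mu$ has $\liminf\Delta(\psi_A)\ge\mathrm{KL}(\mu\|\mu_0)$.*

*Proof.* The function $e^{-\Phi}$ is bounded, Lipschitz and positive. Hence $d_{BL}(\pi_\psi,\pi^\nu)\le Cd_{BL}(\rho_\psi,\nu)$, and $\pi^\nu=\mu$ exactly when $\nu=\mu_0$. Parts (i) and (ii) follow from (3.2).

For (iii), lower semicontinuity gives
$$\liminf\Big(\int e^{-\Phi}d\rho_{\psi_A}\Big)^{-1}=\liminf\int e^{\Phi}d\pi_{\psi_A}\ge\int e^\Phi d\mu=Z^{-1}.$$
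Apply (3.1) to the bounded Lipschitz function $s=-(\Phi\wedge n)$, and use $e^s\le e^{-\Phi}+e^{-n}$. This yields
$$\liminf\Delta(\psi_A)\ge-\int(\Phi\wedge n)\,d\mu-\log(Z+e^{-n}).$$
The right side tends to $\mathrm{KL}(\mu\|\mu_0)$ as $n\to\infty$. ∎

**Remark 2.** The measure $\mu^{(2)}$ is the posterior obtained by observing $y$ twice. The data enter once through the placement of the surface and once through the acceptance ratio. There are two consistent alternatives. One can train on prior draws, which need no forward solves, and keep the sampler. Or one can train on the posterior and sample $\rho_\psi$ with no likelihood.

**Remark 3.** Suppose the latent target carries an extra factor $\varpi(z)$, a fixed bounded probability density on the cube. Examples are a truncated Gaussian prior and the Jacobian of the normal distribution function. Since $w_\psi$ varies by a factor of at most $1/\kappa$, the measure $\rho_\psi$ in (2.1) is replaced by a probability measure bounded by $\kappa^{-1}\|\varpi\|_\infty\rho_\psi$. In the setting of (ii), every limit point of the invariant laws then has bounded density with respect to $\mu^{(2)}$. If $\Phi$ is unbounded, none of them is $\mu$.

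## 4. Illustrations

### 4.1. Linear Gaussian inverse problem

Let $\mathcal G$ be linear. The mean-field ensemble Kalman sampler then has equilibrium $\mu$ [5], so ideal calibration gives $\nu=\mu$.

Consider a whitened coordinate along an eigenvector of $\mathcal C^{1/2}\mathcal G^*\Gamma^{-1}\mathcal G\,\mathcal C^{1/2}$ with eigenvalue $t$. Its posterior variance is $1/(1+t)$, while its variance under the limit of DREAMC is $1/(1+2t)$. In strongly informed directions, credible intervals are too short by a factor close to $\sqrt2$.

### 4.2. Quantization of Brownian motion

Let $\nu=\mu_0$ be Wiener measure on $L^2[0,1]$, with $k=0$ and $A=n$. Then $\theta\sim(\pi\log n)^{-2}$, and $\mathcal E^*(n)\sim2/(\pi^2\log n)$ by [14].

By Theorem 3.1, the *equally weighted* measure on an optimal $n$-quantizer converges to Wiener measure. If instead the empirical measures of a sequence of codebooks converge to $\rho$, then
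$$\liminf_{n\to\infty}\ (\log n)\Big(\frac{\mathcal E(\psi_n)}{\mathcal E^*(n)}-1\Big)\ge\mathrm{KL}(\mu_0\|\rho).$$

## 5. Conclusion

In function space, minimizing reconstruction loss under a volume budget makes the decoder a generative model for its training law. A latent sampler then treats that law as its prior. Training on posterior samples therefore counts the data twice, even though the reconstruction error vanishes.

The results concern the population loss, global near-minimizers and a fixed latent dimension. The rates are logarithmic in the budget, and we make no claim about the finite networks in the experiments of [12].

That paper also whitens the discretized parameter before training. The whitened norm of a prior draw is infinite in function space, so we have used the norm of $\mathbb X$. On a fixed mesh of dimension $d$, scaling suggests that $\rho_\psi$ tends to a density proportional to $p^{(d-k)/(d-k+2)}$, where $p$ is the training density. We have not proved this. The regime in which $k$ grows with $A$ is also left open.

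## Appendix A. Proof of Theorem 3.1

### A.1. Scales and notation

Throughout, $A$ is large. Constants $c,C>0$ may depend on $\mathcal C,f,k,\kappa,S$, but not on $A$, $\psi$ or $s$. Write $u_j=\langle u,e_j\rangle$ and $N=\#\{j:\lambda_j>\theta\}$. By (H1), $N\asymp\theta^{-1/b}\asymp\log A$. Put
$$\alpha=\tfrac14\min\{b-1,1\},\qquad \beta=2k+(b+6)(1+1/\alpha),$$
$$\Lambda=\log(1/\theta),\quad m=\lceil\theta^{-1/(2b\beta)}\rceil,\quad \ell=m^{-b-2},\quad h=\ell m^{-2},\quad \zeta=\Lambda^2m^{-\alpha}.$$
For some $\delta=\delta(b,k)>0$, these choices give
$$m\le N,\quad 3\theta m\le h^2,\quad \theta(\Lambda m)^k\le m^{-1},\quad(\Lambda m)^\beta=o(\log A),\quad\zeta\le(\log A)^{-\delta}.\tag{A.1}$$

A set is *negligible* if its $\mu_0$-measure is $O(e^{-c\Lambda^2})$. By (H2) the same bound holds under $\nu$. It is smaller than any power of $\theta$.

Let $P$ be the projection onto the span of $e_1,\dots,e_m$, which we identify with $\mathbb R^m$. Define
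$$K=\Big\{u:\sum_jj^{2\alpha}u_j^2\le\Lambda^2\Big\}.$$
This set is compact and convex, and lies in the ball of radius $\Lambda$. Its complement is negligible by Fernique's theorem, since $\sum j^{2\alpha}\lambda_j<\infty$. The metric projection $\Pi$ onto $K$ is 1-Lipschitz, so it does not increase the distance to any point of $K$.

On $K$, the coordinates beyond the $n$th have norm at most $\Lambda n^{-\alpha}$. Take $n=\lceil(4\Lambda/r)^{1/\alpha}\rceil$ and cover a ball in $\mathbb R^n$. This shows that, for $r\le1$,
$$K\text{ splits into at most }\exp\big(C(\Lambda/r)^{1+1/\alpha}\big)\text{ sets of diameter at most }r.\tag{A.2}$$

For a compact set $M$ define
$$q(u)=\sum_j\frac{u_j^2}{2\max\{\lambda_j,\theta\}},\qquad\varepsilon_M(u)=\frac{\operatorname{dist}(u,M)^2}{2\theta}-q(u).$$
Then $\mathcal E(\psi)=2\theta\int(q+\varepsilon_{M_\psi})\,d\nu$. If $u'-u\in\mathbb R^m$ and $\|u'-u\|\le\ell$, then
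$$|q(u')-q(u)|\le\ell(\|u\|+\ell)/\lambda_m\le Cm^{-2}(1+\|u\|).\tag{A.3}$$

### A.2. Two coding estimates

The next two lemmas use random coding and the tilted measure of rate-distortion theory; compare [10].

**Lemma A.1.** *There are $T\in[\Lambda^2,C\Lambda^2]$ and $\Xi\subset K$ with $\#\Xi\le\theta A$ such that $\varepsilon_\Xi\le T$ outside a negligible set.*

*Proof.* For $j\le N$ put $a_j=\theta/\lambda_j$ and $\xi_j=u_j/\sqrt{\lambda_j}$. All sums below run over $j\le N$. By (H1), $\sum(1-a_j)\ge cN$. By Bernstein's inequality, outside a negligible set,
$$\Big|\sum(1-a_j)(1-\xi_j^2)\Big|\le\Lambda\sqrt N,\qquad\sum\xi_j^2\le2N .$$
Fix such a $u$. Let $Y\sim\mathcal N(0,(\mathcal C-\theta)_+)$, and put
$$D=\frac{\|u-Y\|^2}{2\theta}-q(u),\qquad F(t)=\mathbb P(D\le t).$$
Gaussian integration gives $\mathbb Ee^{-D}=\prod_{j\le N}a_j^{1/2}=1/A$. Under the probability measure $Ae^{-D}\mathbb P$, the $Y_j$ are independent with laws $\mathcal N((1-a_j)u_j,\theta(1-a_j))$. Thus, with independent standard normal $g_j$,
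$$D=\frac12\sum\Big[\big(\sqrt{a_j}\,\xi_j+\sqrt{1-a_j}\,g_j\big)^2-\xi_j^2\Big].$$

Let $E$ be an independent standard exponential variable. Under the tilted measure, $D+E$ has density $p(t)=Ae^{-t}F(t)$. The event $\{D\le t\}$ is convex in $(Y,t)$, and marginals of log-concave functions are log-concave [17]. Hence $p$ is log-concave.

Now give the $g_j$ variance $1+\tau$, where $|\tau|\le1/2$. Then $D$ has mean $\frac12\sum(1-a_j)(1+\tau-\xi_j^2)$ and variance at most $CN$. For either sign, some $|\tau|\le C\Lambda/\sqrt N$ makes the mean equal to $\pm\Lambda\sqrt N$. By Chebyshev's inequality, $D+E$ then lies in $I_\pm=\pm[\frac12\Lambda\sqrt N,\frac32\Lambda\sqrt N]$ with probability at least $1/2$.

This change of law has relative entropy at most $N\tau^2\le C\Lambda^2$. The entropy inequality $Q'(B)\log(1/Q(B))\le\mathrm{KL}(Q'\|Q)+\log2$ therefore gives $\int_{I_\pm}p\ge e^{-C\Lambda^2}$. Since $|I_\pm|\le e^{C\Lambda}$, each of the two intervals contains a point where $p\ge e^{-C_0\Lambda^2}$.

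The number $T=(C_0+1)\Lambda^2$ lies between these points. By log-concavity,
$$F(T)=e^Tp(T)/A\ge e^{\Lambda^2}/A.$$
Take $\lfloor\theta A\rfloor$ independent copies of $Y$ under $\mathbb P$. The probability that all have $D>T$ is at most $\exp(-\theta e^{\Lambda^2}/2)$. By Fubini's theorem, some realization fails only on a negligible set of $u$. Its image under $\Pi$ is the required $\Xi$. ∎

We fix $T$ and $\Xi$ from now on. If $u\in K$ and $\varepsilon_M(u)\le2T$, then
$$\operatorname{dist}(u,M)^2\le\theta\Lambda^2/\lambda_m+\Lambda^2m^{-2\alpha}+4\theta T\le\zeta^2/4.\tag{A.4}$$

**Lemma A.2.** *Let $\psi\in\mathcal D(A)$ and $\varepsilon=\varepsilon_{M_\psi}$. There is a Borel set $G\subset K$ with negligible complement on which $\varepsilon_\Xi\le T$ and $\varepsilon\ge-T$. Moreover, if $u\in G$ and $\varepsilon(u)\le2T$, then every nearest point $v\in M_\psi$ satisfies*
$$\big|\,\|P(u-v)\|^2/\theta-m\,\big|\le2m^{3/4}.\tag{A.5}$$

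*Proof.* Let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$. For $v_0\in\mathbb X$ and a Borel set $B\subset\mathbb R^m$, we have
$$\int e^{q(u)-\|u-v_0\|^2/2\theta}\,\mathbf 1_B\Big(\frac{P(u-v_0)}{\sqrt\theta}\Big)\mu_0(du)\le\frac{\gamma_m(B)}A.\tag{A.6}$$
Indeed, for $j\le N$ the weight turns $\mathcal N(0,\lambda_j)$ into $(\theta/\lambda_j)^{1/2}\mathcal N(v_{0,j},\theta)$. Each $j>N$ contributes the factor $\exp(-v_{0,j}^2(\theta-\lambda_j)/2\theta^2)\le1$.

Since $\operatorname{Lip}(\psi)^k\le A/\kappa$, the set $M_\psi$ has a $\theta^2$-net with at most $CA\theta^{-2k}$ points. Suppose $u\in K$ and $\varepsilon(u)\le2T$. By (A.4), moving a nearest point $v$ to the net changes $\|u-v\|^2/\theta$ and $\|P(u-v)\|^2/\theta$ by at most one.

Apply Markov's inequality to (A.6) and sum over the net. With $B=\mathbb R^m$, this gives
$$\mu_0(K\cap\{\varepsilon<-T\})\le C\theta^{-2k}e^{-T}.$$
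With $B=\{x:|\|x\|^2-m|>m^{3/4}\}$, the chi-squared tail bound gives $\gamma_m(B)\le2e^{-\sqrt m/8}$. So the set of $u\in K$ with $\varepsilon(u)\le2T$ that violate (A.5) has measure at most $C\theta^{-2k}e^{2T-\sqrt m/8}$.

Both sets are negligible, because $\Lambda^2\le T=o(\sqrt m)$. Remove them from $K$, together with the exceptional set of Lemma A.1. ∎

### A.3. Gluing

A *patch* of side $h'$ is a 1-Lipschitz map $g:[0,h']^k\to\mathbb X$. Its measure is $\omega_g=g_\#(\max\{J_g,\kappa\}\,dz)$, and $|\omega_g|$ denotes its mass. For $k=0$, a patch is a point of mass one.

**Lemma A.3.** *Let $g_1,\dots,g_n$ be patches of a common side $h'\in[h,2h]$, with values in $K$ and $\sum|\omega_{g_i}|\le A$. There is a decoder $\psi'$ whose image contains $\Xi$ and the images of all the $g_i$, and such that*
$$\psi'_\#(w_{\psi'}dz)\le\sum_i\omega_{g_i}+\omega'$$
*for a positive measure $\omega'$ of mass at most $CA/m$.*

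*Proof.* For $k=0$, concatenate the lists. Let $k\ge1$ and $\eta=1/m$.

*Sorting.* Choose an $(\eta^2h'/4)$-net of $[0,h']^k$ with at most $Cm^{2k}$ points. Split $K$ as in (A.2), with $r=\eta^2h'/2$. Put two patches in the same class if, at each net point, their values lie in the same piece of $K$. Patches in one class then differ uniformly by at most $\eta^2h'$. By (A.1), the number of classes is at most $\exp(C(\Lambda m)^\beta)\le\sqrt A$.

*Filling a box.* Let $n_0=\lceil2\Lambda/(\eta h')\rceil$. A box holds up to $n_0^k$ patches of one class. Place them on the cubes
$$(1+\eta)h'\,\mathbf i+[0,h']^k,\qquad\mathbf i\in\{0,\dots,n_0-1\}^k,$$
reflecting the $j$th coordinate whenever $\mathbf i_j$ is odd. The resulting folding map from the union of these cubes to $[0,h']^k$ is 1-Lipschitz. Distinct cubes are at least $\eta h'$ apart, and their patches differ by at most $\eta^2h'$. Hence the map defined on the union is $(1+\eta)$-Lipschitz.

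*Arranging the boxes.* Give each point of $\Xi$ its own box, as a constant patch. The number of boxes is then
$$n_1\le n/n_0^k+\sqrt A+\theta A.$$
Place them in a cubic array with spacing $(1+2\eta)n_0h'$. The gaps are at least $2\Lambda\ge\operatorname{diam}K$, so the Lipschitz bound persists. Extend the map to the whole cube with the same constant [8], and compose with $\Pi$.

We have $\lceil n_1^{1/k}\rceil^k\le(1+\eta)^kn_1+(2m)^k$ and $nh'^k\le A/\kappa$. By (A.1), the volume of the large cube is therefore at most
$$(1+C\eta)\,nh'^k+C(\sqrt A+\theta A+m^k)(\Lambda m)^k\le nh'^k+CA/m.$$

In these coordinates the weight $\max\{J,\kappa\operatorname{Lip}^k\}$ is at most $(1+\eta)^k$ almost everywhere. On the cube carrying $g_i$, it is at most $(1+\eta)^k\max\{J_{g_i},\kappa\}$. Rescaling the domain to $[0,1]^k$ does not change the push-forward of the weight. This gives $\psi'$. ∎

### A.4. Tilting a decoder

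For $\psi\in\mathcal D(A)$ let $\sigma_\psi=A^{-1}\psi_\#(w_\psi dz)$. Note that $\sigma_\psi\le\rho_\psi$.

**Proposition A.4.** *Let $\psi\in\mathcal D(A)$, $\|s\|_{BL}\le S$ and $\int e^sd\sigma_\psi\le1$. There is $\psi'\in\mathcal D(A)$ with*
$$\mathcal E(\psi')\le\mathcal E(\psi)-2\theta\int s\,d\nu+C\theta\zeta,\qquad\int e^{-s}d\sigma_{\psi'}\le1+C\zeta .$$

*Proof.* Subtract a multiple of $\zeta$ from $s$ and increase $S$ by one. We may then assume $\int e^sd\sigma_\psi\le1-C_1\zeta$, where $C_1$ is chosen at the end. The constants in Steps 1–5 do not depend on $C_1$. Let $\varepsilon$ and $G$ be as in Lemma A.2, and let $\bar\varepsilon$ be $\varepsilon$ truncated to $[-T,2T]$.

**Step 1: cutting.** For $k\ge1$, put $L=\operatorname{Lip}(\psi)$ and rescale the domain to $[0,L]^k$. Extend the map to $[0,\lceil L/h\rceil h]^k$ by nearest-point projection, and cut it into patches of side $h$. Their images cover $M_\psi$. Their measures sum to $A\sigma_\psi$ plus a measure of mass at most $(L+h)^k-L^k\le A/m$. For $k=0$, the patches are the points themselves.

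Discard every patch $g$ with $\operatorname{dist}(g(0),K)>\zeta$.

**Step 2: copying.** For $x\in\mathbb R^m$ define
$$r_x=e^{s(x)/m},\qquad F_x(u)=u+(r_x-1)(Pu-x).$$
Thus $F_x$ dilates the first $m$ coordinates about $x$. Say that $x$ *selects* a remaining patch $g$ if
$$|Pg(0)-x|_\infty\le r_x\ell/2+(\sqrt k+1)h.$$
The right side is at most $\ell$. When $x$ selects $g$, define the *copy*
$$g^x(z)=\Pi F_x^{-1}g(e^{-S/m}z),\qquad z\in[0,e^{S/m}h]^k .$$
Since $\Pi F_x^{-1}$ is $e^{S/m}$-Lipschitz, $g^x$ is a patch in $K$, and $J_{g^x}(z)\le J_g(e^{-S/m}z)$ almost everywhere. Hence $|\omega_{g^x}|\le e^{kS/m}|\omega_g|$.

The point $x$ and the images of $g$ and $g^x$ all lie within $C\zeta$ of $g(0)$. This follows from $\operatorname{dist}(g(0),K)\le\zeta$, from $\|u-Pu\|\le\zeta$ on $K$, and from $\ell\sqrt m\le\zeta$. So $s$ varies by at most $C\zeta$ on these sets.

We use a randomly shifted grid, as in dithered quantization [18]. Let $U$ be uniform on $[0,\ell)^m$. The expected number of points of $U+\ell\mathbb Z^m$ that select $g$ is
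$$\ell^{-m}\operatorname{Leb}\{x:x\text{ selects }g\}\le\Big(e^{(s(g(0))+C\zeta)/m}+Cm^{-2}\Big)^m\le(1+C\zeta)e^{s(g(0))}.\tag{A.7}$$

**Step 3: the gain at a point.** Given $u$ and $U$, let $x$ be the grid point nearest to $Pu$, and put $u'=F_x(u)$. Then $\|u'-u\|\le\ell$.

Suppose first that $u,u'\in G$ and $\varepsilon(u')\le2T$. Let $v\in M_\psi$ be nearest to $u'$, and let $g$ be a patch whose image contains $v$. By (A.4), $g$ was not discarded. By (A.5) and (A.1), $\|P(u'-v)\|\le h$. Since $|Pu'-x|_\infty\le r_x\ell/2$, the point $x$ selects $g$. Also, the first coordinates of $g(0)$ and $u$ differ by at most $2\ell$.

The image of $g^x$ contains $\Pi F_x^{-1}v$. Using $u\in K$, and then (A.5) and (A.3), we obtain
$$\begin{aligned}\frac{\|u-\Pi F_x^{-1}v\|^2}{2\theta}&\le\frac{\|u'-v\|^2}{2\theta}+(r_x^{-2}-1)\frac{\|P(u'-v)\|^2}{2\theta}\\&\le q(u')+\varepsilon(u')-s(x)+Cm^{-1/4}\\&\le q(u)+\bar\varepsilon(u')-s(u)+C\zeta .\end{aligned}$$
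With this last constant $C$, define
$$B(u,U)=\bar\varepsilon(u')-s(u)+C\zeta+3T\,\mathbf 1\{u'\notin G\}.$$
If $u'\notin G$ or $\varepsilon(u')>2T$, then $B(u,U)\ge T$, and $T\ge\varepsilon_\Xi(u)$ for $u\in G$. We conclude that
$$\varepsilon_{M'}(u)\le B(u,U)\qquad(u\in G)\tag{A.8}$$
for every compact $M'$ that contains $\Xi$ and the images of all copies $g^x$ with $x\in U+\ell\mathbb Z^m$ and $|g(0)_1-u_1|\le2\ell$. Note also that $|B|\le CT$.

**Step 4: averaging.** Let $u\sim\nu$ be independent of $U$. The offset $W=Pu-x$ is uniform on $[-\ell/2,\ell/2]^m$ and independent of $u$. We can write
$$u'=\Theta_W(u):=u+\big(e^{s(Pu-W)/m}-1\big)W .$$
Fix $W$. The map $\Theta_W-\mathrm{id}$ depends only on $Pu$ and takes values in a line of $\mathbb R^m$. Its size and its Lipschitz constant are at most $\ell$. So $\Theta_W$ is a bi-Lipschitz change of the first $m$ coordinates, with determinant $1+O(\ell)$. For bounded measurable $\chi$,
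$$\int\chi\,d\nu=\int\chi(\Theta_Wu)\,f(\Theta_Wu)\,e^{q(u)-q(\Theta_Wu)}\det d\Theta_W(u)\,\mu_0(du).$$
By (H2), (A.3) and the exponential moments of $\|u\|$, the factor multiplying $\chi(\Theta_Wu)$ is within $Cm^{-2}$ of $f$ in $L^1(\mu_0)$. Hence the law of $u'$ is within $Cm^{-2}$ of $\nu$ in total variation.

We also have $\bar\varepsilon\le\varepsilon+\mathbf 1_{G^c}\|u\|^2/2\theta$. The last term has integral $O(\zeta)$ by the Cauchy–Schwarz inequality. Since $Tm^{-2}\le C\zeta$ and $G^c$ is negligible,
$$\mathbb E_U\int_GB(u,U)\,\nu(du)\le\int\varepsilon\,d\nu-\int s\,d\nu+C\zeta.\tag{A.9}$$

**Step 5: choosing the shifts.** The budget and the loss must be controlled simultaneously. For this we allow the shift to depend on the first coordinate.

Split $\mathbb X$ into slabs $H_i=\{u:i/m\le u_1-t<(i+1)/m\}$. Each has $\nu(H_i)\le C/m$. By averaging over $t\in[0,1/m)$, fix $t$ so that the patches with $g(0)$ within $2\ell$ of two slabs have total mass at most $C\ell mA\le CA/m$. No point is within $2\ell$ of three slabs.

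Let $\mathcal P_i(U)$ be the family of copies $g^x$ with $x\in U+\ell\mathbb Z^m$ and $\operatorname{dist}(g(0),H_i)\le2\ell$. Define the bounded random vectors
$$V_i(U)=\Big(\frac1A\sum_{\mathcal P_i(U)}|\omega_{g^x}|,\ \ \frac1A\sum_{\mathcal P_i(U)}\int e^{-s}d\omega_{g^x},\ \ \int_{G\cap H_i}B(u,U)\,\nu(du)\Big)\in\mathbb R^3 .$$
Only finitely many are not identically zero. By Steps 1 and 2 and (A.9), we have coordinatewise
$$\sum_i\mathbb EV_i\le\Big(\int e^sd\sigma_\psi+C\zeta,\ \ 1+C\zeta,\ \ \int(\varepsilon-s)\,d\nu+C\zeta\Big).\tag{A.10}$$

Each $\mathbb EV_i$ lies in the convex hull of the range of $V_i$. The Shapley–Folkman lemma [20] says that a point of $\sum_i\operatorname{conv}R_i\subset\mathbb R^3$ can be written as $\sum_ip_i$ with $p_i\in\operatorname{conv}R_i$, and with $p_i\in R_i$ for all but at most three indices. Thus $\sum\mathbb EV_i=\sum p_i$, where $p_i=V_i(U_i)$ for some shift $U_i$, except for at most three slabs. For an exceptional slab, the first two coordinates of $p_i$ are nonnegative and the third is at least $-CT/m\ge-C\zeta$. Hence the sum of $V_i(U_i)$ over the other slabs also satisfies the bound (A.10).

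Apply Lemma A.3 to the copies in these families $\mathcal P_i(U_i)$. For $C_1$ large, the first coordinate of (A.10) shows that the lemma applies and that $\psi'\in\mathcal D(A)$. The second gives $\int e^{-s}d\sigma_{\psi'}\le1+C\zeta$.

It remains to bound $\varepsilon'=\varepsilon_{M_{\psi'}}$.

- On $G\cap H_i$ for a non-exceptional slab, $\varepsilon'\le B(\cdot,U_i)$ by (A.8).
- On $G\cap H_i$ for an exceptional slab, $\varepsilon'\le T$. This contributes at most $CT/m$.
- Off $G$, $\varepsilon'\le(\|u\|+\Lambda)^2/2\theta$. This contributes $O(\zeta)$.

Therefore $\int\varepsilon'd\nu\le\int(\varepsilon-s)\,d\nu+C\zeta$. Multiplying by $2\theta$ completes the proof. ∎

### A.5. Completion of the proof

*Size of the optimal loss.* Lemma A.3 with no patches gives a decoder in $\mathcal D(A)$ whose image contains $\Xi$. Together with Lemmas A.1 and A.2, this shows that $\mathcal E^*(A)=2\theta\int q\,d\nu+O(\theta\Lambda^2)$. Under $\mu_0$, the function $q$ has mean of order $N$ and variance $O(N)$. Since $f$ is bounded, $\int q\,d\nu\asymp N\asymp\log A$.

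*Part (i).* Apply Proposition A.4 to $s-\log\int e^sd\rho_\psi$, whose norm is at most $2S$. Since $\mathcal E(\psi')\ge\mathcal E^*(A)$, we obtain (3.1).

For $\|\chi\|_{BL}\le1$, take $s=t\chi$ with $t=\int\chi\,d(\nu-\rho_\psi)$. Hoeffding's lemma gives $\log\int e^{t\chi}d\rho_\psi\le t\int\chi\,d\rho_\psi+t^2/2$. Hence $\Delta(\psi)\ge t^2/2-C\zeta$, which gives (3.2).

*Part (ii).* Pass to the limit in (3.1), and take the supremum over bounded Lipschitz $s$. By the Donsker–Varadhan formula, the supremum of $\int s\,d\nu-\log\int e^sd\rho$ is $\mathrm{KL}(\nu\|\rho)$.

*Part (iii).* Here $\mathrm{KL}(\nu\|\rho)=-\int s\,d\nu$. Take an optimal family $\tilde\psi_A$. By (i), $t_A=\log\int e^sd\rho_{\tilde\psi_A}\to0$. Proposition A.4, applied to $\tilde\psi_A$ and $s-t_A$, gives $\psi_A\in\mathcal D(A)$ with
$$\limsup\Delta(\psi_A)\le-\int s\,d\nu,\qquad\limsup|\tau_A|\le1,\qquad\text{where }\tau_A=e^{-s}\sigma_{\psi_A}.\tag{A.11}$$

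Let $\chi$ be bounded and Lipschitz, and let $t<\int\chi\,d\nu$. Suppose that $\int e^\chi d\tau_A\le e^t$ along a subsequence. Applying the proposition to $\psi_A$ and $\chi-s-t$ gives
$$\Delta(\psi_A)\ge\int\chi\,d\nu-t-\int s\,d\nu-o(1)$$
along that subsequence, contrary to (A.11). Therefore
$$\liminf\int e^\chi d\tau_A\ge\exp\int\chi\,d\nu .$$

Taking $\chi=0$ shows that $|\tau_A|\to1$. Replacing $\chi$ by $\pm r\chi$ and letting $r\downarrow0$ then shows that $\int\chi\,d\tau_A\to\int\chi\,d\nu$. So $\tau_A\to\nu$ weakly. It follows that $\sigma_{\psi_A}\to\rho$, and hence $\rho_{\psi_A}\to\rho$. Finally, (ii) and (A.11) give $\Delta(\psi_A)\to\mathrm{KL}(\nu\|\rho)$. ∎

## Appendix B. Proof of Lemma 2.1

We use the Nash–Kuiper theorem [16, 11] in the following form. Suppose a smooth embedding of a closed ball of $\mathbb R^k$ into $\mathbb R^d$, with $d\ge k+2$, induces a metric strictly smaller than a continuous metric $\mathsf g'$. Then it is a uniform limit of $C^1$ embeddings that induce $\mathsf g'$.

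Let $L=\operatorname{Lip}(\psi)$, and extend $\psi$ to $\mathbb R^k$ with the same constant. For $n\ge2$, project onto the first $n$ coordinates, mollify at scale $1/n$, and multiply by $1-1/n$. Then place $Lz/n$ in $k$ further coordinates. This gives smooth embeddings with induced metrics $\mathsf g_n<L^2I$. On the cube they converge uniformly to $\psi$, and $\mathsf g_n\to d\psi^{\mathsf T}d\psi$ almost everywhere.

Let $t_n(z)$ be the least $t\in[1/n,1]$ with
$$\det\big(\mathsf g_n+t(L^2I-\mathsf g_n)\big)\ge\kappa^2L^{2k}.$$
The determinant is strictly increasing in $t$, so $t_n$ is continuous. The metric $\mathsf g_n'=\mathsf g_n+t_n(L^2I-\mathsf g_n)$ satisfies $\mathsf g_n<\mathsf g_n'\le L^2I$, and $(\det\mathsf g_n')^{1/2}\to w_\psi$ almost everywhere on the cube.

Apply the theorem on a ball containing the cube. We obtain $C^1$ embeddings $\psi_n$ that induce $\mathsf g_n'$ and converge uniformly to $\psi$. They are regular, because $\operatorname{Lip}(\psi_n)\le L$ and $J_{\psi_n}\ge\kappa L^k$. By dominated convergence, $J_{\psi_n}\to w_\psi$ in $L^1$. Multiplying $\psi_n$ by a factor tending to one puts it in $\mathcal D(A)$. Uniform convergence of the maps and $L^1$ convergence of the weights give both assertions. ∎
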